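\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Bayes-Optimal Networked Information Aggregation\\ via Gibbs Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the networked learning model of Kearns, Roth and Ryu, in which each agent sees a few features and the predictions of its parents, trains once, and passes on its own prediction. Existing guarantees in this model compare the network with predictors that are \emph{additive} across agents, and no network of exact risk minimizers can learn even the XOR of two separately held bits. We show that this barrier disappears when agents sample their parameters from the Gibbs distribution of their own squared error. A single path suffices, even if every agent sees one feature and fits three parameters. On every bounded distribution with non-collinear features, the error of the last agent converges to the \emph{Bayes risk given all of the features}, under a tuning that depends only on the length of the path. For every fixed $k$, polynomial depth and sample size suffice to compete with all degree-$k$ polynomials whose coefficients are polynomially bounded. For binary features with full support we identify the limit exactly: a deep agent's predictor is distributed as a posterior sample of a centralized learner over all functions. In contrast, the same agents fail on an open set of distributions when they minimize exactly.
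\end{abstract}

\section{Introduction}

A long line of work starting with Aumann \cite{aumann} asks whether parties who exchange only predictions end up predicting as well as if they had pooled their observations. In general they do not, even if they are perfect Bayesians \cite{gp}. Positive results therefore restrict how the parties' observations may interact, for example by assuming that they are conditionally independent or that they are substitutes.

Kearns, Roth and Ryu \cite{krr} recast this problem as one of machine learning. There is an arbitrary distribution over features $x\in\R^d$ and labels $y$. Agents sit in a directed acyclic graph (DAG), and each regresses $y$ on its own subset of the features and on its parents' predictions. They prove that the agent at the end of a long path competes with the best linear model on all features, and more generally with sums of functions that individual agents could have computed. This removes the assumptions on the distribution, but it moves the restriction into the benchmark, which contains no interaction between features held by different agents. We ask:
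\begin{quote}
\textit{Can a network of simple learners, each concerned only with its own error and passing on only its prediction, become as accurate as the best \emph{arbitrary} function of all of the features?}
\end{quote}

\subsection{Our Results and Techniques}

We show that it can, on a single path.

\paragraph{Intuition for Non-Triviality.}
Richer hypothesis classes do not resolve the question. Let $x_1,x_2$ be independent uniform signs, let $y=x_1x_2$, and suppose that nobody sees both features. The best prediction from one feature is $0$. By induction, every exact risk minimizer whose class contains the zero function predicts $0$, in every DAG. One could instruct agents to hide their features in the low-order digits of their messages, but then they are no longer just exchanging predictions. Our agents have no way to decode such digits. An agent that sees $x_i$ and its parent's prediction $\hat y$ uses the model
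\begin{equation}\label{eq:model}
e^{a x_i}\,\hat y+w_0+w_i x_i ,
\end{equation}
which is affine in $\hat y$. We call $a$ a \emph{gate}. The agent draws $a$, and then $w$, with density proportional to $\exp(-\beta\cdot\text{MSE})$. Large $\beta$ makes each draw close to exact risk minimization. The agent knows nothing about other agents' features, their models, or the benchmark.

\paragraph{Binary Features.}
In Section \ref{sec:binary} we consider distributions of full support on $\{\pm1\}^d$. The maps \eqref{eq:model} preserve volume on the space of all functions on the cube, and their compositions reach every function. As a result the path is a Gibbs sampler for the \emph{centralized} learning problem, with depth playing the role of time. The predictor converges in total variation to the Bayes predictor plus Gaussian noise, whose expected excess error is $2^d/(2\beta)$ (Theorem \ref{thm:binary}).

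\paragraph{General Distributions.}
That argument gives no rate, needs $\beta\gg2^d$, and does not apply to continuous features, where the function space has no volume. Section \ref{sec:general} contains our main results, which remove these limitations. We add two ingredients. Each agent shrinks its parent's prediction slightly, and the first agent is given pure noise (the \emph{seed}) in place of a parent's prediction. Suppose that the data are bounded, that the feature covariance is at least $\lambda I$, and that every $M$ consecutive agents together see all of the features.
\begin{enumerate}
\item \textbf{Bayes optimality} (Corollary \ref{cor:bayes}). With parameters that depend only on the depth $D$, the error of the last agent converges in probability to that of $\E[y\mid x]$. The seed, the shrinkage per agent and $1/\beta$ all tend to zero.
\item \textbf{Polynomial depth} (Corollary \ref{cor:poly}). Depth $(dM/\lambda\eps)^{O(k^2)}B^{O(k)}$ suffices to compete, up to $O(\eps)$, with every polynomial of degree $k$ whose coefficients have $\ell_1$ norm at most $B$. A training set of comparable size suffices (Appendix \ref{sec:generalization}). Here the seed is large during training and is set to zero at prediction time.
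\end{enumerate}
We make no assumption on how the label depends on the features. The exponents are large and we have not optimized them. The analysis uses the exact form of the Gibbs distribution, and we make no claim about other kinds of noise.

The analysis of \cite{krr} finds a stretch of the path on which the error, and hence the predictor, barely changes. That predictor is \emph{multiaccurate} \cite{hkrr} for every feature in the stretch: its residual is nearly uncorrelated with each of them. We replace the error by a \emph{free energy}, and find a stretch on which the \emph{distribution} of the predictor barely changes. This distribution is nearly in equilibrium with respect to every agent's moves. The gain is that equilibrium, unlike optimality, is inherited by compositions of moves. Applying a gate, adding a constant and undoing the gate adds an exponential of a feature to the predictor, and differences of such operations add any monomial. So the predictor is multiaccurate for products of features that no agent sees together. Shrinkage turns multiaccuracy into low error. The seed keeps the accumulated gates bounded, which limits the number of dimensions that the noise can explore.

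\paragraph{Lower Bounds.}
The XOR example might suggest that randomness is needed only to break a symmetry. In Section \ref{sec:lower} we show that exact minimizers over the models \eqref{eq:model} stay bounded away from the Bayes risk on an \emph{open} set of distributions. On this set the limits $D\to\infty$ and $\beta\to\infty$ do not commute.

\subsection{Additional Related Work}

\paragraph{Networked Information Aggregation.}
The closest work is \cite{krr}, whose model and stable-stretch argument we build on. Pal \cite{pal} strengthened its lower bound, and Bateni et al.\ \cite{rates} showed that the optimal linear rate is $\Theta(M^2/D)$ beyond depth $M^2$. The latter authors also study logistic regression \cite{logistic}, network design \cite{networks}, and finite samples and communication \cite{finite}. In all of these papers the benchmark, or its logit, is additive across agents.

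\paragraph{Agreement and Accuracy.}
Agreement implies accuracy for separable securities \cite{ostrovsky}, for conditionally independent signals \cite{ks}, for substitutes \cite{fnw}, and under a weak learning condition \cite{collina}. Each of these conditions excludes XOR. Shi et al.\ \cite{shi} show that Bayesians aggregate a weighted sum of nested parities, each of which is exposed by the previous message. Deshpande, Mossel and Sohn \cite{dms} study Bayesians with conditionally independent signals who announce posterior samples of the state, whereas our agents sample a model. Bedaywi et al.\ \cite{bedaywi} avoid structural assumptions by designing a two-party protocol centrally, in time polynomial in the size of the observation spaces.

\paragraph{Sampling and Noisy Best Response.}
Several of our tools are classical. Gibbs sampling goes back to \cite{geman}, and its version with group moves, which underlies Section \ref{sec:binary}, is due to Liu and Sabatti \cite{ls}. That logit responses can select a global optimum is familiar from potential games \cite{blume}. Building long moves from short ones is in the spirit of comparison arguments for Markov chains \cite{dsc}, and computing products by doing and undoing invertible operations is in the spirit of \cite{bc}. We also use training noise as a regularizer \cite{bishop}, and moment-matching cubature \cite{tchakaloff}.

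\section{Preliminaries}

Examples $(x,y)\in[-1,1]^d\times[-1,1]$ are drawn from a distribution $\cD$. We write $\E$ for expectation over an example, $\langle f,g\rangle=\E[fg]$, $\|f\|^2=\E[f^2]$ and $\MSE(f)=\|f-y\|^2$. The Bayes predictor is $\eta(x)=\E[y\mid x]$. We write $\EE$ and $\PP$ for the randomness of training. As in \cite{krr}, agents have access to population losses in the main text.

Agents $1\to2\to\dots\to D$ form a path, and agent $t$ sees the features in $S_t\subseteq[d]$. The path is \emph{$M$-covered} if any $M$ consecutive sets $S_t$ have union $[d]$. Our results apply to any DAG containing such a path, since its agents can ignore their other parents. For $w=(w_0,(w_i)_{i\in S_t})$ let $\ell_w(x)=w_0+\sum_{i\in S_t}w_ix_i$.

\begin{definition}[Gibbs Regression]\label{def:rule}
Fix $\beta>0$, $c\in(0,1]$ and $\sigma\ge0$. Let $\hat y_0=\sigma\zeta$, where the seed $\zeta$ is a uniform sign drawn independently for each example. Agent $t$ trains in the following stages.
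\begin{enumerate}
\item \textbf{Shrink.} Set $z=c\,\hat y_{t-1}$.
\item \textbf{Gate.} For each $i\in S_t$ in turn, draw $a\in\R$ with density proportional to $\exp(-\beta\,\MSE(e^{ax_i}z))$, and replace $z$ by $e^{ax_i}z$. (Skip this if $z\equiv0$.)
\item \textbf{Add.} Draw $w_t$ with density proportional to $\exp(-\beta\,\MSE(z+\ell_{w_t}))$, and predict $\hat y_t=z+\ell_{w_t}(x)$.
\end{enumerate}
\end{definition}

Each gate is a one-dimensional draw, and the last stage is least squares with Gaussian noise added to the coefficients. Let $A_t\in\R^d$ record, for each feature, the sum of its gates up to agent $t$, and let $\sigma_t=c^t\sigma$. Then
\begin{equation}\label{eq:unroll}
\hat y_t=f_t(x)+\sigma_t\zeta e^{A_t\cdot x},
\qquad
f_t(x)=\sum_{s\le t}c^{t-s}e^{(A_t-A_s)\cdot x}\,\ell_{w_s}(x).
\end{equation}
Thus $f_t$ is what the trained path predicts when the seed is set to zero.

Let $V:\R^n\to\R$, and let $\pi\propto e^{-\beta V}$ be a probability density. Given a measurable partition of $\R^n$ into \emph{fibers}, a \emph{Gibbs step} replaces the current point by a draw from $\pi$ conditioned on its fiber. The \emph{free energy} of a density $\rho$ is $F(\rho)=\int V\rho+\beta^{-1}\int\rho\log\rho$.

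\begin{lemma}[Gibbs Steps]\label{lem:gibbs}
Suppose a Gibbs step takes $\rho$ to $\rho'$, and $\rho e^{\beta V}$ is bounded. Then $\rho'e^{\beta V}$ is constant on fibers, $\sup\rho'e^{\beta V}\le\sup\rho e^{\beta V}$, and $F(\rho)-F(\rho')=\KL(\rho\|\rho')/\beta$.
\end{lemma}
\begin{proof}
The ratio $\rho'/\pi$ is the conditional expectation under $\pi$ of $\rho/\pi$ given the fiber, which gives the first two claims. Since $\rho$ and $\rho'$ induce the same law on fibers, $\KL(\rho\|\pi)=\KL(\rho\|\rho')+\KL(\rho'\|\pi)$. Finally, $\beta F(\rho)-\KL(\rho\|\pi)$ does not depend on $\rho$.
\end{proof}

\section{Binary Features}\label{sec:binary}

We begin with a setting that needs neither seed nor shrinkage. We use Doob's theorem (see \cite{doob}): if a Markov kernel has an invariant probability measure, and its transition laws from all points are mutually absolutely continuous, then it converges to that measure in total variation from every initial law.

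\begin{theorem}[A Path Simulates the Centralized Learner]\label{thm:binary}
Suppose $x\in\{\pm1\}^d$ takes each value with probability $P(x)>0$, and the sets $S_t$ are periodic in $t$ with union $[d]$. Run Gibbs Regression with $c=1$, $\sigma=0$ and any $\beta>0$. Then the law of $f_t$ converges in total variation to the law $\pi$ under which the values $f(x)$ are independent and
\[ f(x)\sim N\Big(\eta(x),\frac1{2\beta P(x)}\Big). \]
In particular, $\MSE(f_t)-\MSE(\eta)$ converges in law to $\chi^2_{2^d}/(2\beta)$.
\end{theorem}

\begin{proof}
Let $n=2^d$ and view $f$ as a point of $\R^n$. The density of $\pi$ is proportional to $e^{-\beta\MSE(f)}$. From agent $1$ on, $f_t$ almost surely has no zero coordinate, and on this set all stages are well defined.

\textbf{Invariance.} The additive stage is a Gibbs step for $\pi$ whose fibers are the cosets of a linear subspace. For a gate on $x_i$, write the restrictions of $f$ to the half cubes $\{x_i=\pm1\}$ in polar coordinates as $r_\pm u_\pm$. Lebesgue measure is
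\[ (r_+r_-)^{n/2}\,d\log r_+\,d\log r_-\,du_+\,du_- . \]
The gate fixes $u_\pm$ and $r_+r_-$, and adds $2a$ to $\log(r_+/r_-)$. So drawing $a$ is also a Gibbs step for $\pi$, and every stage preserves $\pi$.

\textbf{Reachability.} Start from any $f$ with no zero coordinate and run $n+1$ periods. The parameters drawn have an almost everywhere positive joint density. Let $B_j\in\R^d$ be the sum of the gates drawn after period $j$, for $j\le n$. The linear map from gates to $(B_1,\dots,B_n)$ is onto. The functions $e^{B\cdot x}$ span $\R^n$: taking $B=Lx'$, dividing by $e^{Ld}$ and letting $L\to\infty$ gives the indicator of $x'$. Hence $\det(e^{B_j\cdot x})_{j,x}$ is a nonzero analytic function of the gates, and it vanishes only on a null set.

By \eqref{eq:unroll}, the last intercept of period $j$ contributes a multiple of $e^{B_j\cdot x}$ to the output. So for almost every choice of gates, the output is a surjective affine function of the additive parameters. Its law therefore has the same null sets as Lebesgue measure.

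Doob's theorem gives convergence along multiples of $n+1$ periods. The distance to $\pi$ cannot increase in between.
\end{proof}

\section{Extension to General Distributions}\label{sec:general}

We now allow arbitrary real features. Each agent can center and rescale its own features, so the following assumption only rules out collinearity. A similar condition is used for the generalization bounds of \cite{krr}.

\begin{assumption}\label{ass:cov}
$\E[x]=0$ and $\E[xx^T]\succeq\lambda I$ for some $\lambda\in(0,1]$.
\end{assumption}

Fix an $M$-covered path, an accuracy $\eps\in(0,1/10]$, a degree $k\ge1$, a coefficient bound $B\ge1$ and a seed size $\sigma>0$. Let $C_0$ be a large absolute constant, and let $C_1$ be an absolute constant that is large compared with $C_0$. Define
\[
c=\eps^{1/D},\qquad H=\log\frac1\eps,\qquad \nu=\frac d\lambda,\qquad R=\frac{\nu}{\eps^2\sigma},\qquad r=\max\Big\{2,\frac1R\Big\},
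\]
\[
K=\Big\lceil\frac{C_0\log D}{\log r}\Big\rceil,\qquad m=3\binom{d+K}{K},\qquad \delta=D^{-C_0}.
\]
Here $R$ will bound the accumulated gates, and $m$ will be the effective dimension of the process. Throughout this section we assume
\begin{equation}\label{eq:cond}
\beta\ge C_1\,4^k\,m\,(B/\eps)^3\log D,
\qquad
D\ge\max\big\{e^R,\ (\beta M(1+\sigma))^{C_1k}\big\}.
\end{equation}
It follows that $K\ge2k$, and that each of $d+3$, $m$, $M$, $\beta$, $B$, $1/\eps$, $\sigma$, $1/\sigma$, $\nu$, $r$ and $e^R$ is at most $D$. We also use $1-c\le H/D$ and $H+4\le1/\eps$. Constants in $O(\cdot)$, including exponents, are absolute, and until Section \ref{sec:overall} they do not depend on $C_0$ or $C_1$.

\subsection{Structural Properties of Shrinkage and the Seed}

Our first lemma says that shrinking a predictor that is multiaccurate for $p$ moves its error toward the error of $p$. It takes the place of the self-orthogonality condition of \cite{krr}.

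\begin{lemma}[Shrinkage]\label{lem:shrink}
For any predictors $f$ and $p$,
\[ \MSE(cf)\le c\,\MSE(f)+(1-c)\min\big\{1,\ \MSE(p)+2\langle p,y-f\rangle+(1-c)\|f\|^2\big\}. \]
\end{lemma}
\begin{proof}
Expanding squares gives $\MSE(cf)=c\,\MSE(f)+(1-c)(\|y\|^2-c\|f\|^2)$. We have $\|y\|\le1$, and $\|y\|^2-\|f\|^2=\MSE(p)+2\langle p,y-f\rangle-\|p-f\|^2$.
\end{proof}

Let $f$ and $A$ denote the current values of the quantities in \eqref{eq:unroll} at some stage of agent $t$'s training. The agent's loss is the constant $\sigma_t^2$ plus the \emph{energy}
\[ U=\MSE(f)+\sigma_t^2\,\Psi(A),\qquad \Psi(A)=\E[e^{2A\cdot x}]-1 . \]
So the seed makes every agent penalize the accumulated gates, although no agent observes them.

\begin{lemma}[Low Energy Bounds the Parameters]\label{lem:coercive}
We have $\Psi(A)\ge\|A\|_1^2/(2\nu^2)$ and $\|\ell_w\|^2\ge\|w\|_1^2/(2\nu)$. Consequently, $U\le1/\eps$ implies $\|A\|_1\le R/2$, and if $U\le1/\eps$ both before and after an additive stage then $\|w\|_1\le D$.
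\end{lemma}
\begin{proof}
Let $u=A\cdot x$ and $u_+=\max\{u,0\}$. Since $\E u=0$ and $|u|\le\|A\|_1$,
\[ \E u_+=\tfrac12\E|u|\ge\frac{\E u^2}{2\|A\|_1}\ge\frac{\|A\|_1}{2\nu}. \]
The first bound follows from $e^{2u}\ge1+2u+2u_+^2$. The second follows from $\|\ell_w\|^2\ge\lambda\|w\|_2^2$. As $\sigma_t\ge\eps\sigma$, the condition $U\le1/\eps$ gives $\|A\|_1\le R\sqrt{2\eps}\le R/2$. In the last claim $\|\ell_w\|\le2/\sqrt\eps$, so $\|w\|_1^2\le8\nu/\eps\le D^2$.
\end{proof}

Call a training history \emph{tame} if $\|A\|_1\le R$ at every stage and $\|w_s\|_1\le D$ for every $s$. For a power series $f=\sum_\alpha f_\alpha x^\alpha$, let $N_r(f)=\sum_\alpha|f_\alpha|r^{|\alpha|}$. This norm is submultiplicative, $N_r(e^{A\cdot x})=e^{r\|A\|_1}$, and $rR\le1+2R$. So by \eqref{eq:unroll}, at every stage of a tame history,
\begin{equation}\label{eq:tame}
N_r(f)\le D^{O(1)}\qquad\text{and}\qquad N_r(e^{2A\cdot x})\le D^{O(1)}.
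\end{equation}

\subsection{A Finite-Dimensional Surrogate}

We next build a process that has a density and is hard to distinguish from the real one. It is used only in the analysis.

By Carath\'eodory's theorem there is a distribution $\cD'$ on $m$ points $(x^j,y^j)\in[-1,1]^{d+1}$, possibly with some zero weights, that has the same moments $\E[x^\alpha y^l]$ as $\cD$ for $|\alpha|\le K$ and $l\le2$. It satisfies Assumption \ref{ass:cov}, and it gives each polynomial of degree at most $k$ the same MSE as $\cD$. Whenever we discuss the surrogate, $\MSE$, $\Psi$ and inner products refer to $\cD'$, and functions of $x$ are identified with vectors in $\R^m$.

\begin{definition}[Surrogate Process]
The state is $\omega=(A,g)\in\R^d\times\R^m$. At time $t$ it represents the predictor $f=c^te^{A\cdot x}g$, and its energy is
\[ V_t(\omega)=\MSE(f)+c^{2t}\Big(\sigma^2\Psi(A)+\delta\sum_j g_j^2\Big). \]
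Partition $\R^{d+m}$ into cubes of side $\delta$. The initial state is drawn with density proportional to $e^{-\beta V_0}$ from the cube containing $0$. Agent $t$ first replaces $V_{t-1}$ by $V_t$, leaving $\omega$ unchanged. It then takes the following Gibbs steps for $V_t$.
\begin{enumerate}
\item For each $i\in S_t$, it resamples along the line $A\mapsto A+ae_i$.
\item It resamples along the affine space $g\mapsto g+c^{-t}e^{-A\cdot x}\ell_w$.
\item It resamples within the current cube. We call this a \emph{jitter}.
\end{enumerate}
Let $\rho_t$ be the density after agent $t$, and let $F_t$ be its free energy for $V_t$.
\end{definition}

There are at most $D^2$ stages in total. Lemma \ref{lem:coercive} applies with $V_t$ in place of $U$.

\begin{lemma}[Energy and Free Energy]\label{lem:energy}
At every stage, the current energy $V$ satisfies $\PP(V>H+2)\le D^{-4}$ and $\EE V\le1/\eps$. Moreover $F_0\le2$, and $|F_t-\int V_t\rho_t|\le\eps$ for all $t$.
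\end{lemma}
\begin{proof}
Moving within a cube changes $f$ by at most $2d\delta\|f\|+2\delta\sqrt{1+\Psi(A)}$ in norm, and changes $1+\Psi(A)$ by a factor of at most $e^{2d\delta}$. Since $\|f\|\le1+\sqrt{V_t}$ and $\Psi(A)\le V_t/\sigma_t^2$, any two points $\omega,\omega'$ of a cube satisfy
\begin{equation}\label{eq:osc}
V_t(\omega')\le V_t(\omega)+\delta D^{O(1)}(1+V_t(\omega)).
\end{equation}
By Lemma \ref{lem:coercive}, $V_t\ge\eps^2\sigma^2\|A\|_2^2/(2\nu^2)+\eps^2\delta\sum_jg_j^2$. So both $\int e^{-V_t}$ and $\delta^{-(d+m)}$ are at most $e^\Xi$, where $\Xi=O(C_0m\log D)\le\eps\beta/10$.

By \eqref{eq:osc}, $V_0\le3/2$ on the initial cube, so $\rho_0e^{\beta V_0}\le e^{\Xi+3\beta/2}$. Gibbs steps do not increase this supremum. By Lemma \ref{lem:shrink}, $V_{t+1}\le V_t+H/D$ pointwise. Hence at every stage the density is at most $\exp(\Xi+\beta(H+3/2-V))$. For $v\ge0$ this gives
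\[ \PP(V>H+2+v)\le\exp\big(2\Xi+\beta(H+\tfrac32)-(\beta-1)(H+2+v)\big)\le D^{-4}e^{-v}, \]
which proves the first two claims.

Nonnegativity of the relative entropy with respect to the density proportional to $e^{-V_t}$ gives $\int\rho_t\log\rho_t\ge-1/\eps-\Xi\ge-\eps\beta$. In the other direction, $\rho_t$ is proportional to $e^{-\beta V_t}$ on each cube. So \eqref{eq:osc} gives $\log\rho_t\le\Xi+\beta\delta D^{O(1)}(1+V_t)$, and $\int\rho_t\log\rho_t\le\eps\beta$. In particular $F_0\le3/2+\eps$.
\end{proof}

\begin{lemma}[Coupling]\label{lem:coupling}
The real and surrogate processes can be coupled so that, with probability at least $1-1/D$, the real history is tame and $|U-V|\le D^{-5}$ at every stage.
\end{lemma}
\begin{proof}
Suppose first that both processes have used the same parameters $a$ and $w$, and that these form a tame history. We claim that $|U-V|\le D^{-5}$, whatever the jitters were. By \eqref{eq:tame}, the terms of degree above $K$ in $f$, $f^2$ and $e^{2A\cdot x}$ sum to at most $r^{-K}D^{O(1)}\le\delta D^{O(1)}$ in absolute value on $[-1,1]^d$. So replacing $\cD$ by $\cD'$ changes $U$ by at most $\delta D^{O(1)}$. The jitters displace $A$ by at most $d(D+1)\delta\le R/2$ in $\ell_1$ norm. They therefore displace each coordinate of $g=\sum_sc^{-s}e^{-A_s\cdot x}\ell_{w_s}$ by at most $\delta D^{O(1)}$. Finally, $\delta\sum_jg_j^2\le\delta D^{O(1)}$. The claim follows for large $C_0$.

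Now couple each draw of $a$ or $w$ optimally, until the draws differ or $V$ exceeds $H+2$. Up to that point the history is tame by Lemma \ref{lem:coercive}, and so $U\le H+3$. Consider the next draw, and let $\cG$ be the set of its values that keep the history tame. By Lemma \ref{lem:coercive}, a value outside $\cG$ takes the energy of either process above $1/\eps$.

The real process draws such a value with probability at most $D^{-4}$. Indeed, the new energy is at most $H+7/2$ on a box of parameters around $0$ of volume $D^{-O(d)}$. The integral of $e^{-U}$ over the parameter is at most $D^{O(d)}$ by Lemma \ref{lem:coercive}. So the new energy exceeds $H+4$ with probability at most
\[ D^{O(d)}\exp\big(\beta(H+\tfrac72)-(\beta-1)(H+4)\big)\le D^{-4}. \]
For the surrogate, the probabilities of drawing such a value sum over all stages to at most $D^{-2}$, by Lemma \ref{lem:energy}.

On $\cG$ the two energies differ by at most $D^{-5}$. So on $\cG$, the sampling density with the smaller normalizing constant is at least $e^{-\beta D^{-5}}$ times the other. Their total variation distance is thus at most $\beta D^{-5}$ plus their masses outside $\cG$. Summing over stages, and adding the probability that $V$ ever exceeds $H+2$, gives a failure probability of at most $4D^{-2}$.
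\end{proof}

\subsection{Analysis of Learners Along a Path}

We now work with the surrogate. Call a time $t\le D-M$ \emph{stable} if every density $\rho'$ that occurs during the stages of agents $t+1,\dots,t+M$ satisfies $\int|\rho'-\rho_t|\le D^{-1/5}$.

\begin{lemma}[Most Times Are Stable]\label{lem:stable}
All but at most $D^{3/4}$ of the times $t\in\{0,\dots,D-1\}$ are stable.
\end{lemma}
\begin{proof}
Each shrink raises the free energy by at most $H/D$. By Lemmas \ref{lem:gibbs} and \ref{lem:energy}, the sum of $\KL(\rho\|\rho')$ over all Gibbs steps is at most $\beta(F_0-F_D+H)\le\beta/\eps$. Let $\Delta_t$ be the part of this sum due to agents $t+1,\dots,t+M$. Then $\sum_t\Delta_t\le M\beta/\eps$. So $\Delta_t$ is defined and at most $D^{-1/2}$ for all but $M+M\beta\sqrt D/\eps\le D^{3/4}$ times. At such a time, Pinsker's inequality and Cauchy--Schwarz give $\int|\rho'-\rho_t|\le\sqrt{2(d+2)M\Delta_t}\le D^{-1/5}$.
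\end{proof}

The next lemma is the heart of the argument. If the residual is correlated with a monomial, we exhibit a sequence of single-agent moves that lowers the energy and never raises it by more than $1/\beta$. The agents need not ever make these moves. At a stable time, their availability forces the end of the sequence to be far more likely than its beginning, so the beginning must be unlikely.

\begin{lemma}[Multiaccuracy for Interactions]\label{lem:multi}
Let $t$ be stable, let $\omega\sim\rho_t$, and let $f=c^te^{A\cdot x}g$. Then every monomial $x^\alpha$ of degree at most $k$ satisfies $\EE|\langle x^\alpha,y-f\rangle|\le3\eps/B$.
\end{lemma}
\begin{proof}
Let $\gamma=\eps/B$ and $Z=\{\omega:V_t(\omega)\le H+2,\ \langle x^\alpha,y-f\rangle\ge\gamma\}$. We will show that $\rho_t(Z)\le\gamma^3$. The same argument applies to $-x^\alpha$. Since $|\langle x^\alpha,y-f\rangle|\le\sqrt{V_t}$, Lemma \ref{lem:energy} and Cauchy--Schwarz then give
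\[ \EE|\langle x^\alpha,y-f\rangle|\le\gamma+\sqrt{(2\gamma^3+D^{-4})/\eps}\le3\gamma . \]

\textbf{Step 1: Building a monomial.} A \emph{move} is one of the maps
\[ (A,g)\mapsto(A+ae_i,\,g)\qquad\text{or}\qquad(A,g)\mapsto(A,\,g+be^{-A\cdot x}), \]
for a fixed real $a$ or $b$. Moves are volume-preserving bijections. Write $x^\alpha=x_{i_1}\cdots x_{i_j}$ with $0\le j\le k$, and let $s=(\beta(1+\sigma))^{-3}$. A \emph{round} does the following for each $J\subseteq[j]$. It adds $se_{i_l}$ to $A$ for each $l\in J$, makes the second kind of move with $b=(-1)^{|J|}c^{-t}s^{k+1-j}$, and then undoes the changes to $A$. A round therefore restores $A$ and adds $s^{k+1}q$ to $f$, where
\[ q(x)=\prod_{l=1}^j\frac{1-e^{-sx_{i_l}}}{s},\qquad |q(x)-x^\alpha|\le2ks . \]
Perform $\lfloor\gamma/(8s^{k+1})\rfloor$ rounds. This is a fixed sequence of $n\le2^k(2k+1)s^{-k-1}\le D^{1/10}$ moves. Let $\omega_0,\omega_1,\dots,\omega_n$ be the states it visits.

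\textbf{Step 2: The energy along the sequence.} Let $\omega_0\in Z$. Then $\langle q,y-f\rangle\ge\gamma-2ks/\sqrt\eps\ge\gamma/2$ and $\|q\|\le2$, so
\[ \MSE(f+uq)\le\MSE(f)-u\gamma/2\qquad\text{for }0\le u\le\gamma/8 . \]
This covers the states between rounds, and the final state has $u\ge\gamma/16$.

Within a round, $A$ changes by at most $ks$ in $\ell_1$ norm, and $f$ changes pointwise by at most $2ks|f|+2^{k+1}s$. So $\MSE(f)+\sigma_t^2\Psi(A)$ changes by $O(4^ks(\sigma^2+1/\eps))\le1/(2\beta)$. Over the entire sequence each $g_j$ changes by at most $D^{O(1)}$, because $\|A\|_1\le R/2$ at $\omega_0$. So the last term of $V_t$ changes by at most $\sqrt\delta D^{O(1)}\le1/(2\beta)$. Writing $\theta_l=\exp(\beta V_t(\omega_l)-\beta V_t(\omega_0))$, we conclude that
\[ \theta_l\le3\quad\text{for all }l,\qquad\theta_n\le3e^{-\beta\gamma^2/32}. \]

\textbf{Step 3: Transporting probability.} Since the path is $M$-covered, the $l$-th move preserves the fibers of some Gibbs step taken by an agent $t'\in\{t+1,\dots,t+M\}$. Let $\rho^{(l)}$ be the density just after that step. By Lemma \ref{lem:gibbs}, $\rho^{(l)}e^{\beta V_{t'}}$ has the same value at $\omega_{l-1}$ and $\omega_l$. At both points $V_t\le1/\eps$, and so $|V_{t'}-V_t|=O(M(1-c)/\eps)$. Hence
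\[ \rho^{(l)}(\omega_{l-1})\,\theta_{l-1}\le e^{\iota}\rho^{(l)}(\omega_l)\,\theta_l,\qquad\text{where }\iota=O\Big(\frac{\beta M}{\eps^2D}\Big). \]
With $\xi_l=|\rho^{(l)}-\rho_t|$, this implies
\[ \rho_t(\omega_{l-1})\,\theta_{l-1}\le e^\iota\big(\rho_t(\omega_l)\,\theta_l+3\xi_l(\omega_{l-1})+3\xi_l(\omega_l)\big). \]
Chain these inequalities, using $e^{n\iota}\le2$, and integrate over $\omega_0\in Z$. Each map $\omega_0\mapsto\omega_l$ is a volume-preserving bijection, and $\int\xi_l\le D^{-1/5}$ by stability. Therefore
\[ \rho_t(Z)\le6e^{-\beta\gamma^2/32}+12nD^{-1/5}\le\gamma^3, \]
where the last step uses \eqref{eq:cond}.
\end{proof}

\subsection{Overall Guarantee}\label{sec:overall}

We can now combine the pieces. Let $U_D\ge\MSE(f_D)$ be the energy of the last agent. We truncate it at $4$, which is the largest possible error of a prediction clipped to $[-1,1]$. In particular, the following bound applies to the expected MSE of $f_D$ after clipping.

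\begin{theorem}[Competing with Polynomials on a Path]\label{thm:main}
Suppose Assumption \ref{ass:cov} and condition \eqref{eq:cond} hold, and the agents on an $M$-covered path run Gibbs Regression with $c=\eps^{1/D}$. Then for every polynomial $p$ of degree at most $k$ whose coefficients have $\ell_1$ norm at most $B$,
\[ \EE\min\{U_D,4\}\le\MSE(p)+13\eps . \]
\end{theorem}
\begin{proof}
Consider the surrogate with $\omega\sim\rho_t$. Gibbs steps do not increase the free energy, so $F_{t+1}\le F_t+\EE[V_{t+1}(\omega)-V_t(\omega)]$. Lemma \ref{lem:shrink} and $c^2\le c$ give
\[ V_{t+1}-V_t\le(1-c)\big(\MSE(p)-V_t+2\langle p,y-f\rangle+(1-c)\|f\|^2\big). \]
By Lemma \ref{lem:energy}, $\EE V_t\ge F_t-\eps$ and $(1-c)\EE\|f\|^2\le\eps$. Therefore
\[ F_{t+1}\le cF_t+(1-c)\big(\MSE(p)+2\eps+2\,\EE\langle p,y-f\rangle\big). \]
The term $2\,\EE\langle p,y-f\rangle$ is at most $6\eps$ at stable times by Lemma \ref{lem:multi}, and at most $2B/\eps$ at all times. By Lemma \ref{lem:stable}, the times that are not stable contribute at most $D^{3/4}(H/D)(2B/\eps)\le\eps$ in total. Since $c^DF_0\le2\eps$, unrolling the recursion gives $F_D\le\MSE(p)+11\eps$. So $\EE V_D\le\MSE(p)+12\eps$. Lemma \ref{lem:coupling} transfers this to the real process at a cost of $4/D+D^{-5}\le\eps$.
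\end{proof}

It remains to choose parameters that satisfy \eqref{eq:cond}. Our first choice uses a vanishing seed and no information about the problem.

\begin{corollary}[Bayes-Optimal Aggregation]\label{cor:bayes}
Run Gibbs Regression on an $M$-covered path of length $D$, where $M=D^{o(1)}$, with
\[ \beta=e^{\sqrt{\log D}},\qquad\sigma=(\log D)^{-1/4},\qquad c=\sigma^{1/D}. \]
For every distribution satisfying Assumption \ref{ass:cov}, both $\MSE(\hat y_D)$ and $\MSE(f_D)$ converge in probability to the Bayes risk $\MSE(\eta)$ as $D\to\infty$.
\end{corollary}
\begin{proof}
Fix the distribution and a polynomial $p$, and take $\eps=\sigma$. Then $R=\nu(\log D)^{3/4}$, $m=(\log D)^{O(d)}$ and $\beta M=D^{o(1)}$, so \eqref{eq:cond} holds for all large $D$. Theorem \ref{thm:main} gives $\limsup\EE\min\{U_D,4\}\le\MSE(p)$. Polynomials are dense in $L_2$ of a compactly supported measure, so this limit superior is at most $\MSE(\eta)\le1$. Since $U_D\ge\MSE(f_D)\ge\MSE(\eta)$, Markov's inequality shows that $U_D\to\MSE(\eta)$ in probability. Finally, $\MSE(\hat y_D)=U_D+\sigma_D^2$ and $\sigma_D\to0$.
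\end{proof}

This includes the random feature allocation model of \cite{krr}, in which $M$ grows logarithmically with $D$ with high probability. Our second choice uses a large training seed. This keeps the gates small, and so makes the effective dimension polynomial in $d$.

\begin{corollary}[Polynomial Depth]\label{cor:poly}
There are parameters $\beta,c,\sigma$ and a depth
\[ D=\Big(\frac{dM}{\lambda\eps}\Big)^{O(k^2)}B^{O(k)}, \]
all depending only on $(d,M,\lambda,\eps,k,B)$, with the following property. For every distribution satisfying Assumption \ref{ass:cov}, every $M$-covered path, and every $p$ as in Theorem \ref{thm:main},
\[ \EE\min\{\MSE(f_D),4\}\le\MSE(p)+13\eps . \]
\end{corollary}
\begin{proof}
Let $Q=dMB^{1/k}/(\lambda\eps)\ge10$. Take $\beta=Q^{C_2k}$ for a constant $C_2\ge2$, and let $\sigma=\beta^2$ and $D=\lceil\beta^{5C_1k}\rceil$. Then $R\le1/\beta$, and the second part of \eqref{eq:cond} holds. Since $r\ge\beta$, we have $K\le7C_0C_1k$ and $m\le3(d+1)^K\le3Q^{7C_0C_1k}$. This bound does not depend on $C_2$. As $B/\eps\le Q^{k+1}$ and $\log D\le6C_1C_2k^2\log Q$, the first part of \eqref{eq:cond} holds once $C_2$ is a large enough absolute constant.
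\end{proof}

\begin{remark}
The path does not succeed by encoding its features in its messages. On a tame history in Corollary \ref{cor:poly}, every message has magnitude $D^{O(1)}$, and changing one by $u$ changes the output by at most $e^{2R}|u|\le2|u|$. So at prediction time the messages can be rounded to $O(\log D)$ bits, which is logarithmic in $d$ when the other parameters are fixed or polynomial in $d$ and $k$ is fixed.
\end{remark}

\section{Lower Bounds: Randomness is Necessary}\label{sec:lower}

We return to the setting of Theorem \ref{thm:binary}, where a distribution matters only through the pair $(P,\eta)$. The \emph{exact rule} is Definition \ref{def:rule} with $c=1$ and $\sigma=0$, and with every draw replaced by a minimizer of the MSE. We show that perturbing the distribution cannot take the place of sampling.

\begin{theorem}[Exact Minimization Fails Robustly]\label{thm:lower}
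Let $d=5$, and let the agents see the single features $x_1,\dots,x_5$ in cyclic order. There are $\tau>0$ and a nonempty open set of pairs $(P,\eta)$ with full support on which the exact rule has $\MSE(f_t)\ge\MSE(\eta)+\tau^2/2$ for all $t\ge5$.
\end{theorem}

\begin{proof}
The base instance has $P$ uniform and $\eta=f^*+\tau x_4x_5$, where $f^*=(x_1+x_2+x_3)/4$ and $\tau<1/4$. If $f$ is $x_1/4$, $(x_1+x_2)/4$ or $f^*$, then for every $i$,
\[ \MSE(e^{ax_i}f)=\|y\|^2+\|f\|^2(\cosh2a-2\cosh a). \]
This has a unique minimum at $a=0$, with second derivative $2\|f\|^2$. So on the base instance $f_t=f^*$ for all $t\ge3$. The gate objective tends to infinity with $|a|$, uniformly for nearby $(f,P,\eta)$, so its minimizer stays unique and close to $0$ under small perturbations. Hence $f_5\to f^*$ as $(P,\eta)$ tends to the base instance.

The eleven functions $1$, $x_i$ and $x_if^*$ are linearly independent. Let $L$ be their span, with the inner product of the uniform distribution. Given $(f,P,\eta)$, let $G\in L$ be the function whose inner products with $1$, $x_i$ and $x_if^*$ are
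\[ \E_P[\eta-f],\qquad\E_P[x_i(\eta-f)]\qquad\text{and}\qquad\E_P[x_if(\eta-f)], \]
respectively. It is continuous in $(f,P,\eta)$ and vanishes at $f^*$ on the base instance. Below, $o(1)$ refers to $(f,P,\eta)$ approaching that point.

Each stage has an associated subspace $W\subseteq L$, namely $\mathrm{span}(x_if^*)$ for a gate and $\mathrm{span}(1,x_i)$ for an additive stage. Let $\Pi_W$ be the orthogonal projection onto it. By the first-order optimality condition and the second derivative computed above, the stage changes $f$ by $\Delta f=\Pi_WG+o(1)\|G\|$. The resulting change in $\E_P[x_if(\eta-f)]$ is
\[ -\E_P[x_i(f+\Delta f)\Delta f]+\E_P[x_i\,\Delta f\,(\eta-f)], \]
and the second term has size at most $(\tau+o(1))\|\Delta f\|$. The other correlations are linear in $f$. So the stage replaces $G$ by
\[ (I-\Pi_W)G+(O(\tau)+o(1))\|G\|. \]

The subspaces used in one pass through the five features span $L$. The product of the corresponding projections $I-\Pi_W$ therefore has norm $\kappa<1$, where $\kappa$ is an absolute constant. Fix $\tau$, and then a neighborhood of the base point, small enough that within this neighborhood each pass multiplies $\|G\|$ by at most $(1+\kappa)/2$ and $\E_P[(\eta-f)^2]\ge\tau^2/2$. Each pass moves $f$ by $O(\|G\|)$. So the total movement after agent $5$ is at most a constant times the value of $\|G\|$ at $f_5$. For $(P,\eta)$ close enough to the base instance, it follows by induction that $f_t$ never leaves the neighborhood.
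\end{proof}

On the same distributions, the same path and the same models, Theorem \ref{thm:binary} gives a limiting excess error with mean $16/\beta$ for every finite $\beta$.

\appendix

\section{Generalization Bounds}\label{sec:generalization}

Suppose now that the agents share $n$ i.i.d.\ examples. Each agent sees the labels, its own features and its parent's predictions. Every example is listed twice, once with each value of the seed. The agents replace each feature by $x_i'=(x_i-\bar x_i)/2$, where $\bar x_i$ is its sample mean, and run Gibbs Regression on the empirical distribution. If the empirical covariance is singular, the output may be arbitrary.

\begin{theorem}[Guarantee with Finite Samples]
In the setting of Corollary \ref{cor:poly}, there are parameters with both $D$ and $n$ at most $(dM/\lambda\eps)^{O(k^2)}B^{O(k)}$ for which the population error satisfies
\[ \EE\min\{\MSE(f_D),4\}\le\MSE(p)+O(\eps). \]
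Here $\EE$ also averages over the sample.
\end{theorem}
\begin{proof}
Use the parameters of Corollary \ref{cor:poly} with $\lambda/8$ and $3^kB$ in place of $\lambda$ and $B$. Let $\tau=D^{-C}$ for a large constant $C$, and let $n=\lceil C\tau^{-2}\log(d/\eps)\rceil$. There are at most $d^j$ monomials of degree $j$. By Hoeffding's inequality and a union bound, except with probability $\sum_{j\ge0}6d^je^{-n4^j\tau^2/2}\le\eps$, the empirical mean of $x^\alpha y^l$ is within $2^{|\alpha|}\tau$ of its expectation for all $\alpha$ and all $l\le2$. Fix such a sample.

The features $x'$ are then centered, bounded by $1$, and have empirical covariance at least $(\lambda/8)I$. As a polynomial in $x'$, $p$ has coefficient norm at most $3^kB$. So Corollary \ref{cor:poly} applies to the empirical errors.

With probability at least $1-1/D$ the history is tame, by Lemma \ref{lem:coupling}. In that case \eqref{eq:tame} gives $N_2(f_D)\le D^{O(1)}$ as a series in $x'$. The same bound holds as a series in $x$, because $N_2((x_i-\bar x_i)/2)\le2$. The empirical and population errors of $f_D$ therefore differ by at most $\tau(1+N_2(f_D))^2\le\eps$. The same is true of $p$. The two failure events add $O(\eps)$ to the truncated expectation.
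\end{proof}

\end{document}
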